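# Strong Structural Controllability Is Equivalent to Robust Stabilizability by Dynamic State Feedback, Given Signs and Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong structural controllability guarantees that every linear system with a given zero/nonzero/arbitrary pattern can be controlled, but it allows the control to depend on the unknown parameter values. We prove that these values are not needed for stabilization. The systems considered evolve in continuous time, have constant parameters, and have a measured state. A pattern is strongly structurally controllable if and only if, whenever the signs of its nonzero entries and a compact range for its parameters are prescribed, one linear time-invariant controller stabilizes all the resulting systems. The range may be arbitrarily large. For $n$ states a controller of order $n-1$ suffices, and for some patterns with $n$ inputs no smaller order does. We also prove that every decay rate can be guaranteed, for all signs and ranges, exactly when the pattern satisfies the ordinary zero forcing condition.

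**Index Terms:** Strong structural controllability, robust stabilization, pattern matrices, zero forcing.

## I. Introduction

A controllable system
$$\dot x=Ax+Bu \tag{1}$$
can be stabilized by state feedback, but the feedback is computed from $A$ and $B$. Structural control theory addresses the situation in which only the pattern of these matrices is available. Mayeda and Yamada [1] called a zero/nonzero pattern *strongly structurally controllable* if every system with that pattern is controllable. For networks, this property was characterized by zero forcing in [2], [3]. Jia, van Waarde, Trentelman and Camlibel [4] admitted entries that may or may not vanish, and showed that the property is then decided by coloring two graphs.

These results say that *for every plant there is a controller*. A designer who does not know the plant needs *one controller for every plant*. In general the second requirement is much harder. Already for three plants, the existence of a common linear stabilizing controller cannot be decided by finitely many rational operations and sign tests [5]. The following example shows the difficulty for patterns.

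**Example 1.** An unstable process and an integrating process each have their own actuator, and each actuator may also affect the other process:
$$\dot x_1=ax_1+b_1u_1+c_1u_2,\qquad \dot x_2=c_2u_1+b_2u_2. \tag{2}$$
Here $a,b_1,b_2$ are nonzero and $c_1,c_2$ are arbitrary. Every such system is controllable. Suppose we even know that $a,b_1,b_2\in[1/3,3]$ and $c_1,c_2\in[-3,3]$. We will see that no feedback $u=Kx$ stabilizes all these systems. A controller with one internal state does, and such a controller exists however far the intervals are widened, provided that $a,b_1,b_2$ stay positive.

For single-input systems in a standard form, the existence of a common static feedback was characterized by Wei [6]. Example 1 shows that static feedback cannot serve all controllable patterns with several inputs. This paper settles the question for all patterns and any number of inputs. Its contributions are the following.

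1. We prove that strong structural controllability is equivalent to the existence of one stabilizing linear time-invariant state feedback controller for each compact family with the given pattern and known signs of the nonzero entries. The controller is built from the two colorings of [4].
2. We show that, over all patterns with $n$ states and any number of inputs, the worst-case controller order is exactly $n-1$.
3. We show that one further coloring test decides whether every decay rate can be guaranteed on every such family. The negative part covers linear time-invariant controllers of any order.
4. We characterize when a single controller rejects constant disturbances on every such family.

Several neighboring subjects are not treated here. They include time-varying parameters [7], equality constraints between entries [8], adaptive and switching controllers [9], and discrete-time systems, where robust stabilization can require nonlinear feedback [10].

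Section II recalls the results of [4] that we use, and Section III poses the problem. The results are stated in Section IV, compared with earlier work in Section V, and proved in Section VI. Section VII concludes.

## II. Preliminaries

A square matrix is *Hurwitz* if all its eigenvalues have negative real part. The empty matrix counts as Hurwitz. We write $\|\cdot\|$ for the maximum norm and set $\operatorname{sgn}0=1$.

A *pattern matrix* $\mathcal M$ has entries in $\{0,*,?\}$. Its class $\mathcal P(\mathcal M)$ consists of the real matrices that vanish at the $0$ positions and do not vanish at the $*$ positions. The pattern has *full row rank* if every member of its class does.

Let $\mathcal M$ be $p\times q$ with $p\le q$. The graph $G(\mathcal M)$ has nodes $1,\dots,q$, and $i$ is an out-neighbor of $c$ if $\mathcal M_{ic}\ne0$. All nodes start white. A node $c$, of either color, may *color* $i$ black if $i$ is its only white out-neighbor and $\mathcal M_{ic}=*$. The graph is *colorable* if the nodes $1,\dots,p$ can all be made black in this way.

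Let $\mathcal A$ and $\mathcal B$ be pattern matrices of sizes $n\times n$ and $n\times m$. The structured system $(\mathcal A,\mathcal B)$ is *strongly structurally controllable* if $(A,B)$ is controllable for all $A\in\mathcal P(\mathcal A)$ and $B\in\mathcal P(\mathcal B)$. Define patterns $\bar{\mathcal A}$ and $\hat{\mathcal A}$ that agree with $\mathcal A$ off the diagonal, with
$$\bar{\mathcal A}_{ii}=\begin{cases}*&\text{if }\mathcal A_{ii}=0,\\ ?&\text{otherwise,}\end{cases}\qquad \hat{\mathcal A}_{ii}=\ ?. \tag{3}$$

**Theorem 2** ([4, Thms. 7, 11, 16]). *A $p\times q$ pattern matrix with $p\le q$ has full row rank if and only if its graph is colorable. Moreover, the following are equivalent:*

1. *$(\mathcal A,\mathcal B)$ is strongly structurally controllable.*
2. *$[\mathcal A\ \ \mathcal B]$ and $[\bar{\mathcal A}\ \ \mathcal B]$ have full row rank.*
3. *Every pair in $\mathcal P(\mathcal A)\times\mathcal P(\mathcal B)$ is stabilizable.*

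## III. Problem formulation

From now on, write $\mathcal M=[\mathcal A\ \ \mathcal B]$ and $M=[A\ \ B]$. A *signing* $\sigma$ assigns $\sigma_{ic}\in\{-1,1\}$ to each $*$ position. Let $\mathcal P_\sigma$ be the set of $M\in\mathcal P(\mathcal M)$ with these signs. For $R\ge1$, the *box* $\Omega(\sigma,R)$ consists of all $M\in\mathcal P_\sigma$ such that
$$R^{-1}\le|M_{ic}|\le R\ \text{ if }\mathcal M_{ic}=*,\qquad |M_{ic}|\le R\ \text{ if }\mathcal M_{ic}=\ ?.$$
No sign is prescribed for the $?$ entries. Every compact subset of $\mathcal P_\sigma$ lies in a box. Hence so does every compact connected subset of $\mathcal P(\mathcal M)$.

A *controller of order $\ell$* is a system
$$\dot\xi=F\xi+Lx,\qquad u=H\xi+Kx,\qquad \xi\in\mathbb R^\ell, \tag{4}$$
with constant real matrices. It is *static* if $\ell=0$. It *stabilizes* a set $\Omega$ if the closed-loop matrix
$$\begin{bmatrix}A+BK&BH\\ L&F\end{bmatrix} \tag{5}$$
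is Hurwitz for every $M\in\Omega$.

**Definition 3.** The system $(\mathcal A,\mathcal B)$ is *robustly stabilizable* if, for every signing $\sigma$ and every $R\ge1$, some controller stabilizes $\Omega(\sigma,R)$.

**Problem 4.** Determine which structured systems are robustly stabilizable, what controller order they require, and when the decay rate can be prescribed.

**Remark 5.** Neither the bounds nor the signs can be omitted from Definition 3. Consider $\dot x=ax+bu$ with a fixed controller. The trace of (5) is positive for $b=1$ and large $a$. For $a=0$, the determinant of (5) is proportional to $b$, so the plants $b=1$ and $b=-1$ cannot both be stabilized.

## IV. Main results

We first state the equivalence. We then show that its order bound is optimal, and finally turn to decay rates and disturbance rejection.

**Theorem 6.** *Let $\mathcal A\in\{0,*,?\}^{n\times n}$ and $\mathcal B\in\{0,*,?\}^{n\times m}$. The following are equivalent:*

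1. *$(\mathcal A,\mathcal B)$ is strongly structurally controllable.*
2. *$(\mathcal A,\mathcal B)$ is robustly stabilizable.*
3. *Every box $\Omega(\sigma,R)$ is stabilized by a controller of order at most $n-1$.*

*If these statements hold and $m=1$, the controller can be chosen static.*

By Theorem 2, robust stabilizability can therefore be decided in polynomial time.

The two colorings have different roles in the construction. The coloring of $G([\bar{\mathcal A}\ \ \mathcal B])$ fixes the order in which the states are brought under control, and whether each requires a high or a low gain. The coloring of $G([\mathcal A\ \ \mathcal B])$ identifies the signals that must be held by integral action so that the next loop has a steady-state gain of known sign.

**Example 7.** For (2) with $a,b_1,b_2>0$, the construction gives
$$u_1=-\delta_1^{-1}(x_1-\xi),\qquad \dot\xi=\delta_2u_1,\qquad u_2=-\delta_3x_2,$$
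where $\delta_1,\delta_2,\delta_3>0$ are chosen sufficiently small, in that order. The first loop stabilizes $x_1$. With this loop alone, the steady-state gain from $u_2$ to $\dot x_2$ is close to $b_2-c_1c_2/b_1$, whose sign is unknown. The integrator forces $u_1=0$ in steady state and thereby changes this gain to $b_2$. The last loop can then be closed.

The bound on the order cannot be lowered.

**Theorem 8.** *For every $n\ge2$, there are a strongly structurally controllable system with $n$ states and $n$ inputs, and a signing $\sigma$, such that no controller of order less than $n-1$ stabilizes $\Omega(\sigma,3)$. For $n=2$, one can take the family in Example 1.*

Low gains produce slow closed-loop modes. The next theorem determines when such modes are unavoidable.

**Theorem 9.** *Let $\hat{\mathcal A}$ be given by (3).*

1. *Suppose $G([\hat{\mathcal A}\ \ \mathcal B])$ is colorable. Then for every signing $\sigma$, every $R\ge1$ and every $\rho>0$, there is a matrix $K$ such that $A+BK+\rho I$ is Hurwitz for all $M\in\Omega(\sigma,R)$.*
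2. *Suppose it is not colorable. Then there is a signing $\sigma$ with the following property. For every $\rho>0$ there is an $R$ such that each controller (4), of any order, leaves some $M\in\Omega(\sigma,R)$ with a closed-loop eigenvalue of modulus less than $\rho$.*

Thus a strongly structurally controllable system falls into one of two cases. Either every decay rate is achievable on every box, or, for some signing, the best guaranteed rate tends to zero as $R\to\infty$. The electrical circuit of [4, Ex. 1] belongs to the first case, and system (2) to the second.

Now consider a plant with unknown constant disturbances $d_1,d_2$ and a measured error $e$:
$$\dot x=Ax+Bu+d_1,\qquad e=Cx+Du+d_2. \tag{6}$$
A *servo controller* is a controller (4) with an additional term, linear in $e$, in the equation for $\dot\xi$. It *regulates* a set of plants if, for each of them, the closed-loop matrix is Hurwitz and $e(t)\to0$ for all constant $d_1,d_2$.

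**Corollary 10.** *Every box of the pattern $\begin{bmatrix}\mathcal A&\mathcal B\\ \mathcal C&\mathcal D\end{bmatrix}$ is regulated by some servo controller if and only if this pattern has full row rank and $(\mathcal A,\mathcal B)$ is strongly structurally controllable.*

We end this section by showing that Theorem 6 has no counterpart for one fixed signing. Controllability of all members of $\mathcal P_\sigma$ does not give a common controller on its boxes.

**Example 11.** Let $A=0$ and let $B$ have the sign pattern
$$\begin{bmatrix}+&+&+&-\\ +&+&-&+\\ +&-&+&+\end{bmatrix},$$
a standard example of an L-matrix [11]. For each $z\ne0$, the nonzero entries of $z$ or $-z$ agree in sign with some column. Hence $z^TB\ne0$, and every member is controllable.

Suppose that every box could be stabilized. By Laplace expansion and the Cauchy–Binet formula, the determinant of (5) equals $\sum_S\kappa_S\det B_S$. Here $B_S$ ranges over the four $3\times3$ submatrices, and $\kappa$ depends only on the controller. This sum has constant sign on the box. Rescale $\kappa$ so that $\|\kappa\|=1$ and the sum is positive, and let $R\to\infty$ along a subsequence. We obtain $\kappa\neq0$ with $\sum_S\kappa_S\det B_S\ge0$ on $\mathcal P_\sigma$.

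Choose $S$ with $\kappa_S\ne0$ and let the remaining column tend to zero. It follows that $\det B_S$ never changes sign. However, its six terms have a negative product, so both signs occur among them, and any one term can be made dominant. This is a contradiction.

## V. Discussion of existing results

### A. Stabilization under arbitrarily large uncertainty

The closest earlier work is due to Wei. He studied single-input systems in a standard form, with certain entries of known sign and with independent uncertainties of arbitrary size. He characterized quadratic stabilizability by an *antisymmetric stepwise configuration* [12], and static stabilizability under constant parameters by a generalization of that configuration [6]. The connection between such conditions and controllability of all members is studied in [6], [13], [14]. Other system forms are treated in [15], and multi-input quadratic stabilizability in [16]. A related question for scalar interval transfer functions is considered in [17].

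The single-input statement of Theorem 6 should thus be regarded as a version of Wei's result. To our knowledge, the equivalence for general multi-input patterns is new. By Theorem 8, it cannot be obtained with the static feedback used in [6], [12], [15], [16].

The individual design steps are classical. They are linear forms of backstepping and forwarding [18], and low-gain integral control [19], justified by separation of time scales [20]. The new element is the use of a second coloring to preserve a steady-state property throughout the recursion. Corollary 10 is a version for arbitrarily large uncertainty of the usual rank condition for integral control.

### B. Zero forcing conditions

The stabilizability statement in Theorem 2 permits a different controller for each plant. Theorem 6 strengthens it to one controller for each box.

Suppose that each input acts on a single leader node through a $*$ entry. As explained in [4, Sec. V], colorability of $G([\hat{\mathcal A}\ \ \mathcal B])$ then reduces to the ordinary zero forcing condition of [2] when there are no off-diagonal $?$ entries. For patterns without $?$ entries, the two tests of Theorem 2 reduce to the conditions of [3]. Theorems 6 and 9 give the difference between these notions a meaning in terms of feedback. The conditions of [3] characterize robust stabilization, and the condition of [2] characterizes robust stabilization at every rate.

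The first part of Theorem 9 is a familiar high-gain argument. The main content is the second part. Its use of the Schwarz lemma follows the analysis of gain margins in [21].

## VI. Proofs

### A. Proof of Theorem 6

We start with two standard facts, in a form that is uniform over a compact set $\Omega$ of matrices.

**Lemma 12.** *Let $X_{11},X_{12},X_{21},X_{22}$ depend continuously on $(\delta,M)\in[0,1]\times\Omega$. Suppose that at $\delta=0$ both $X_{11}$ and $X_{22}-X_{21}X_{11}^{-1}X_{12}$ are Hurwitz for all $M\in\Omega$. Then, for all sufficiently small $\delta>0$,*
$$\begin{bmatrix}X_{11}&X_{12}\\ \delta X_{21}&\delta X_{22}\end{bmatrix}$$
*is Hurwitz for all $M\in\Omega$.*

*Proof.* Otherwise there are sequences $\delta_\nu\downarrow0$ and $M_\nu\to M$, with corresponding eigenvalues $\lambda_\nu\to\lambda$ satisfying $\operatorname{Re}\lambda_\nu\ge0$. The limit $\lambda$ is an eigenvalue of the matrix at $(0,M)$, so $\lambda=0$. For large $\nu$, the block $X_{11}-\lambda_\nu I$ is therefore invertible, and $\lambda_\nu/\delta_\nu$ is an eigenvalue of
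$$X_{22}-X_{21}(X_{11}-\lambda_\nu I)^{-1}X_{12},$$
evaluated at $(\delta_\nu,M_\nu)$. These matrices converge to a Hurwitz matrix, a contradiction. ∎

**Lemma 13.** *Consider $\dot z=Xz+bv$, $y=cz+dv$, with scalar $v,y$ and coefficients continuous in $M\in\Omega$. Suppose that $X$ is Hurwitz and that the steady-state gain $d-cX^{-1}b$ is nonzero with the same sign $\theta$ throughout $\Omega$. Then, for all sufficiently small $\delta>0$, the feedback $\dot v=-\delta\theta y$ gives a Hurwitz closed-loop matrix for all $M\in\Omega$.*

*Proof.* Apply Lemma 12 with $X_{11}=X$. The Schur complement is $-\theta(d-cX^{-1}b)<0$. ∎

Now assume that $(\mathcal A,\mathcal B)$ is strongly structurally controllable, and fix $\Omega=\Omega(\sigma,R)$. Put $w=(x,u)$, so that the plant is $\dot x=Mw$.

**The two colorings.** By Theorem 2 we can fix a coloring sequence for each of the two graphs. Let $f(i)$ be the node that colors $i$ in $G([\mathcal A\ \ \mathcal B])$, and let $g(i)$ be the node that colors $i$ in $G([\bar{\mathcal A}\ \ \mathcal B])$. Both maps are injective, because a node that has colored has no white out-neighbor left.

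Column $f(j)$ of $\mathcal M$ has a $*$ in row $j$ and zeros in all rows colored later in the first graph. Hence $(M_{i,f(j)})_{i,j}$ is triangular when both indices are listed in the order of that coloring. The same holds for its principal submatrices. Thus, for every set $N$ of rows,
$$\det\,(M_{i,f(j)})_{i,j\in N}=\prod_{j\in N}M_{j,f(j)}\ne0. \tag{7}$$

Renumber the states so that $G([\bar{\mathcal A}\ \ \mathcal B])$ is colored in the order $n,n-1,\dots,1$. When $k$ is about to be colored, every node $i<k$ is its own white out-neighbor, since $\bar{\mathcal A}_{ii}\neq0$. Therefore $g(k)\ge k$, and column $g(k)$ of $\mathcal M$ vanishes in rows $1,\dots,k-1$. There are two types of index $k$:

- *Type H:* $g(k)>k$. Then $\mathcal M_{k,g(k)}=*$.
- *Type L:* $g(k)=k$. Then $\bar{\mathcal A}_{kk}=*$, so $\mathcal M_{kk}=0$. In particular, $f(k)\ne g(k)$.

**Nested subsystems.** For $0\le k\le n$, let
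$$V_k=\{1,\dots,n+m\}\setminus\{g(k+1),\dots,g(n)\}.$$
This set has $k+m$ elements and contains $1,\dots,k$. Rows $1,\dots,k$ of $M$ vanish outside $V_k$. They define a system
$$\Sigma_k:\qquad \dot x_i=\sum_{c\in V_k}M_{ic}w_c,\quad i=1,\dots,k,$$
whose $m$ inputs are the variables $w_c$ with $c\in V_k$ and $c>k$. The system $\Sigma_0$ has no states, and $\Sigma_n$ is the plant.

Since $M_{i,f(i)}\ne0$, we have $f(1),\dots,f(k)\in V_k$. Put
$$T_k=V_k\setminus\{f(1),\dots,f(k)\}.$$
By (7), an equilibrium $w\in\mathbb R^{V_k}$ of $\Sigma_k$ is uniquely determined by its subvector $w_{T_k}$, which can be chosen freely. The dependence is linear, with coefficients continuous in $M$.

Fix $k\ge1$ and abbreviate $f=f(k)$ and $g=g(k)$. Then $V_k$ is the disjoint union of $V_{k-1}$ and $\{g\}$. If $f=g$, then $T_k=T_{k-1}$. Otherwise
$$f\in T_{k-1},\qquad T_k=(T_{k-1}\setminus\{f\})\cup\{g\}.$$
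The last equation of $\Sigma_k$ is
$$\dot x_k=y+M_{kg}w_g,\qquad y:=\sum_{c\in V_{k-1}}M_{kc}w_c. \tag{8}$$
On the equilibria of $\Sigma_{k-1}$ we have
$$y=\pi(M)\,w_{T_{k-1}},\qquad\text{with }\ \pi_f(M)=M_{kf}\ \text{ if }f\ne g, \tag{9}$$
where the row vector $\pi$ is continuous in $M$. Indeed, $\pi_f$ is a Schur complement, equal to the quotient of the determinants (7) for $N=\{1,\dots,k\}$ and $N=\{1,\dots,k-1\}$.

**The induction.** An *$\varepsilon$-tracker* for $\Sigma_k$ is a controller of the form (4) for $\Sigma_k$, with a reference $r\in\mathbb R^{T_k}$ entering both equations linearly. Its coefficients must be independent of $M$. For every $M\in\Omega$, the closed-loop matrix must be Hurwitz, and the equilibrium for each constant $r$ must satisfy
$$\|w_{T_k}-r\|\le\varepsilon\|r\|.$$

**Lemma 14.** *For every $0\le k\le n$ and $\varepsilon>0$, the system $\Sigma_k$ has an $\varepsilon$-tracker whose order is the number of $i\le k$ with $f(i)\ne g(i)$.*

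*Proof.* For $k=0$, take $w=r$. Let $k\ge1$, and take an $\varepsilon'$-tracker for $\Sigma_{k-1}$ with reference $r'$. Write its closed loop as
$$\dot z=Xz+Yr',\qquad z=(x_1,\dots,x_{k-1},\xi).$$
All smallness requirements on $\varepsilon'$ below depend only on $\Omega$ and $\varepsilon$, and the constants in $O(\varepsilon')$ depend only on $\Omega$. We choose $\varepsilon'$ first, then a gain parameter $\delta$, and finally a gain parameter $\delta'$.

*Step 1 for type H.* The variable $w_k$ is an input of $\Sigma_{k-1}$ and a state of $\Sigma_k$. Let $v=K_0z+J_0r'$ be the value that the tracker prescribes for it. Keep all other controller equations, and define the new input by
$$w_g=-\delta^{-1}\sigma_{kg}(x_k-v).$$
The closed loop becomes
$$\begin{aligned}\delta\dot x_k&=-|M_{kg}|(x_k-v)+\delta y,\\ \dot z&=Xz+Yr'+b\,(x_k-v),\end{aligned} \tag{10}$$
where $b$ is the column through which $w_k$ enters $\dot z$. The signal $y$ is linear in $(x_k,z,r')$, with coefficients continuous in $M$ and independent of $\delta$.

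Multiplying the closed-loop matrix by $\delta$ puts it in the form of Lemma 12. At $\delta=0$ the first block is $-|M_{kg}|$, and the Schur complement is $(X-bK_0)+bK_0=X$. Hence the loop is stable throughout $\Omega$ for small $\delta$.

The equilibrium is found by setting the right-hand sides of (10) to zero. These linear equations remain nonsingular at $\delta=0$, where they reduce to $x_k=v$ and $Xz+Yr'=0$. By compactness of $\Omega$, for small $\delta$ the equilibrium satisfies
$$\|w_{T_{k-1}}-r'\|\le2\varepsilon'\|r'\|. \tag{11}$$
If $f=g$, we take $r'=r$ and $\varepsilon'\le\varepsilon/2$, and the induction step is complete.

If $f\ne g$, put $\eta=r'_f$. By (8), (9) and (11), the steady-state gain from $\eta$ to $w_g$ is
$$-\frac{M_{kf}+O(\varepsilon')}{M_{kg}}.$$
For small $\varepsilon'$, it is nonzero and of constant sign on $\Omega$.

*Step 1 for type L.* Now $\dot x_k=y$, and $x_k$ does not enter $\Sigma_{k-1}$. By (9), the steady-state gain from $r'_f$ to $y$ is $M_{kf}+O(\varepsilon')$. For small $\varepsilon'$, it is nonzero with sign $\sigma_{kf}$. Introduce a new scalar reference $\eta$ and set
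$$r'_f=-\delta\sigma_{kf}(x_k-\eta).$$
For constant $\eta$ this gives $\dot r'_f=-\delta\sigma_{kf}y$. By Lemma 13, the loop is stable throughout $\Omega$ for small $\delta$.

Every equilibrium satisfies $Xz+Yr'=0$, so (11) holds again. If all references other than $\eta$ vanish, the equilibrium is $z=0$, $x_k=\eta$. Hence the steady-state gain from $\eta$ to $w_g=x_k$ equals $1$.

*Step 2, for either type when $f\ne g$.* We now have a stable loop with references $\eta$ and $r'_t$ for $t\in T_{k-1}\setminus\{f\}$. Its steady-state gain from $\eta$ to $w_g$ has a constant sign $\theta$. Make $\eta$ a new controller state by setting
$$\dot\eta=-\delta'\theta\,(w_g-r_g),\qquad r'_t=r_t\quad(t\in T_{k-1}\setminus\{f\}).$$
The signal $w_g$ is a measured state for type L. For type H it is the controller's own output, and we substitute its defining expression. The controller therefore has the required form. By Lemma 13, the loop is stable throughout $\Omega$ for small $\delta'$.

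It remains to check the accuracy. At equilibrium, $w_g=r_g$, and (8) gives $y=-M_{kg}r_g$. By (9),
$$M_{kf}\,r'_f=-M_{kg}r_g-\sum_{t\in T_{k-1}\setminus\{f\}}\pi_tr_t-\pi\,(w_{T_{k-1}}-r').$$
Since $|M_{kf}|\ge1/R$ and $\pi$ is bounded on $\Omega$, inequality (11) yields
$$\|r'\|\le c_0\|r\|+c_0\varepsilon'\|r'\|,$$
where $c_0\ge1$ depends only on $\Omega$. If $c_0\varepsilon'\le1/2$, then $\|r'\|\le2c_0\|r\|$. Using (11) and $w_g=r_g$, we obtain
$$\|w_{T_k}-r\|\le4c_0\varepsilon'\|r\|.$$
It suffices to require also $4c_0\varepsilon'\le\varepsilon$. A controller state was added exactly when $f\ne g$. ∎

*Proof of Theorem 6.* Assume statement 1. By Lemma 14, $\Sigma_{n-1}$ has arbitrarily accurate trackers of order at most $n-1$. Apply Step 1 with $k=n$, which adds no controller state, and set the remaining references to zero. This proves statement 3, which in turn implies statement 2.

Assume statement 2. Every $M\in\mathcal P(\mathcal M)$ lies in some box. If $z$ is a left eigenvector of $A$ that annihilates $B$, then $(z,0)$ is a left eigenvector of (5) with the same eigenvalue. That eigenvalue must have negative real part. So every member is stabilizable, and statement 1 follows from Theorem 2.

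Finally, let $m=1$. We show by induction that each $\Sigma_k$ is stabilized on $\Omega$ by a static feedback. For type H, the stability argument of Step 1 applies unchanged, since it does not use the accuracy of the tracker.

For type L, add a scalar reference $v$ to the static feedback for $\Sigma_{k-1}$. For $v=1$, the equilibrium $w\in\mathbb R^{V_{k-1}}$ is nonzero. Here $V_{k-1}=\{f(1),\dots,f(k)\}$, so by (7) the first $k$ rows of $M$ cannot all annihilate $w$. The first $k-1$ rows do, and hence $y\ne0$. The steady-state gain from $v$ to $y$ is thus nonzero and continuous on the connected set $\Omega$, so it has a constant sign $\theta$. By Lemma 13, the static feedback $v=-\delta\theta x_k$ stabilizes $\Sigma_k$ for small $\delta$. ∎

### B. Proof of Theorem 8

Let $\mathcal A_{ii}=*$ for $i<n$, and let $\mathcal A_{1i}=\ ?$ for $1<i<n$. Let $\mathcal B$ have $*$ on its diagonal and $?$ in the off-diagonal positions of its first column, last column and last row. All other entries are zero. For $n=2$ this is the pattern of (2). For $n=4$,
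$$\mathcal A=\begin{bmatrix}*&?&?&0\\0&*&0&0\\0&0&*&0\\0&0&0&0\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}*&0&0&?\\ ?&*&0&?\\ ?&0&*&?\\ ?&?&?&*\end{bmatrix}.$$

In $G([\mathcal A\ \ \mathcal B])$, the nodes $1,\dots,n-1$ color themselves in that order, and then $2n$ colors $n$. In $G([\bar{\mathcal A}\ \ \mathcal B])$, node $n$ colors itself, and then $n+i$ colors $i$ for $i=n-1,\dots,1$. The system is therefore strongly structurally controllable. Take all signs positive.

Consider a controller of order $\ell\le n-2$. The requirements $y^TH=0$ and $(y^TK)_n=0$ impose at most $n-1$ linear conditions on $y\in\mathbb R^n$. Choose a nonzero solution and put $p^T=-y^TK$, so that $p_n=0$. We will find $M\in\Omega(\sigma,3)$, $s\ge0$ and $z\in\mathbb R^n$ with
$$z^T(A-sI)=p^T,\qquad z^TB=y^T. \tag{12}$$
Then $z\ne0$, $z^T(A+BK)=sz^T$ and $z^TBH=0$. So $s$ is an eigenvalue of (5), which proves the theorem.

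Put
$$\alpha=\sum_{i<n}|y_i|,\qquad \beta=|y_n|+\sum_{i<n}|p_i|.$$
These numbers are not both zero. In both cases below, we take all $B_{ii}=1$ and set the unspecified $?$ entries to zero.

*Case $\beta\ge\alpha$.* Take $s=0$ and $z_n=\beta\operatorname{sgn}y_n$. For $i<n$, take
$$z_i=p_i,\quad A_{ii}=1,\quad B_{in}=-\operatorname{sgn}y_n\operatorname{sgn}p_i,\quad B_{ni}=\frac{y_i-p_i}{z_n}.$$
Substitution gives (12). Since $|B_{ni}|\le2$, the plant lies in the box.

*Case $\alpha>\beta$.* Take $s=2$ and
$$z_1=\alpha\operatorname{sgn}y_1,\quad z_n=0,\quad A_{11}=2+\frac{p_1}{z_1},\quad B_{1n}=\frac{y_n}{z_1}.$$
For $1<i<n$, take
$$z_i=y_i,\quad A_{ii}=2,\quad A_{1i}=\frac{p_i}{z_1},\quad B_{i1}=-\operatorname{sgn}y_1\operatorname{sgn}y_i.$$
Substitution again gives (12). All the displayed quotients have modulus less than one, so the plant lies in the box. ∎

### C. Proof of Theorem 9

For part 1, apply Lemma 14 to $(\hat{\mathcal A},\mathcal B)$. The bar operation in (3) leaves $\hat{\mathcal A}$ unchanged. Hence this system is strongly structurally controllable, and we may use the same coloring twice. Then $f=g$, so the controller is static. The matrices $[A+\rho I\ \ B]$ with $M\in\Omega(\sigma,R)$ lie in one box of $[\hat{\mathcal A}\ \ \mathcal B]$, and the claim follows.

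For part 2, Theorem 2 provides a rank-deficient member of $\mathcal P([\hat{\mathcal A}\ \ \mathcal B])$. Write it as $[A^0+\Lambda^0\ \ B^0]$, where $\Lambda^0$ is diagonal and $M^0=[A^0\ \ B^0]\in\mathcal P(\mathcal M)$. Let $\sigma$ be the signing of $M^0$.

Fix $\rho>0$ and let $\mathbb D=\{s\in\mathbb C:|s|<\rho\}$. Suppose, for a contradiction, that for each integer $R$ some controller has no closed-loop eigenvalue in $\mathbb D$ for any $M\in\Omega(\sigma,R)$. Up to sign, its closed-loop characteristic polynomial is
$$\chi_R(s,M)=\det\begin{bmatrix}A-sI&B&0\\-K&I&-H\\ L&0&F-sI\end{bmatrix}=\sum_S\kappa_{R,S}(s)\,p_S(s,M). \tag{13}$$
The sum is the Laplace expansion along the first $n$ rows. It runs over the $n$-element subsets $S\subseteq\{1,\dots,n+m\}$, and $p_S$ is the minor of $[A-sI\ \ B]$ on the columns $S$. The real polynomials $\kappa_{R,S}$ do not depend on $M$. We omit those $S$ for which $p_S$ vanishes on all of $\mathbb C\times\mathcal P_\sigma$.

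*Step 1: a bound independent of the controller.* Let $M,M'\in\mathcal P_\sigma$ differ in one row. Choose $\gamma>0$ so that $M+\tau(M'-M)\in\mathcal P_\sigma$ for all $\tau\in[-\gamma,1]$. For large $R$, this segment lies in $\Omega(\sigma,R)$. Since $\chi_R$ is affine in each row, the holomorphic function
$$\varphi(s)=\chi_R(s,M')/\chi_R(s,M)$$
satisfies $1-\tau+\tau\varphi(s)\ne0$ for $s\in\mathbb D$ and $\tau\in[-\gamma,1]$.

Thus $\varphi$ omits the real rays $(-\infty,0]$ and $[1+1/\gamma,\infty)$. As $\varphi(0)$ is real, it lies in $(0,1+1/\gamma)$. The principal square root of $\varphi$ has positive real part, so the Schwarz lemma gives
$$|\varphi(s)|\le\Big(1+\frac1\gamma\Big)\Big(\frac{\rho+|s|}{\rho-|s|}\Big)^2.$$

Any $M\in\mathcal P_\sigma$ can be reached from $M^0$ by changing one row at a time within $\mathcal P_\sigma$. Hence, for each fixed $M$ and all large $R$, the functions
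$$h_R(s,M)=\chi_R(s,M)/\chi_R(s,M^0)$$
are zero-free on $\mathbb D$ and are bounded on its compact subsets uniformly in $R$.

*Step 2: passing to a limit.* For $t\in(0,\infty)^{n+m}$, define $M^t\in\mathcal P_\sigma$ by $M^t_{ic}=M_{ic}t_c/t_i$. Put $q_{R,S}=\kappa_{R,S}/\chi_R(\cdot,M^0)$. Scaling the rows and columns of $[A-sI\ \ B]$ gives
$$t_1\cdots t_n\,h_R(s,M^t)=\sum_Sq_{R,S}(s)\,p_S(s,M)\prod_{c\in S}t_c. \tag{14}$$
The right-hand side is affine in each $t_c$. Its coefficients are therefore fixed linear combinations of its values on $\{1,2\}^{n+m}$. By Step 1, each sequence $q_{R,S}\,p_S(\cdot,M)$ is locally uniformly bounded for large $R$.

For each $S$, choose $M$ such that $p_S(\cdot,M)$ is a nonzero polynomial. The maximum principle, applied on circles that avoid its zeros, shows that $q_{R,S}$ is itself locally uniformly bounded. By Montel's theorem, we may pass to a subsequence along which every $q_{R,S}$ converges locally uniformly to a holomorphic function $q_S$.

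Since $h_R(0,M^0)=1$, we have $\sum_Sq_S(0)p_S(0,M^0)=1$. Fix a set $S$ with
$$q_S(0)\,p_S(0,M^0)\ne0. \tag{15}$$

*Step 3: this minor does not depend on $s$.* Let $\mathcal Z$ be the class of holomorphic functions on $\mathbb D$ that are zero-free or identically zero. By Hurwitz's theorem, $\mathcal Z$ is closed under locally uniform limits. So the limit of (14) belongs to $\mathcal Z$ for all $M$ and $t$.

In this limit, set $t_c=\tau$ for $c\in S$ and $t_c=1$ otherwise. Divide by $\tau^n$ and let $\tau\to\infty$. Only the term indexed by $S$ survives, so $q_S\,p_S(\cdot,M)\in\mathcal Z$. As $q_S\not\equiv0$, for every $M\in\mathcal P_\sigma$ the polynomial $p_S(\cdot,M)$ is either zero or has no root in $\mathbb D$.

For $\tau>0$ we have $\tau M\in\mathcal P_\sigma$ and $p_S(\tau s,\tau M)=\tau^np_S(s,M)$. Any root could therefore be scaled into $\mathbb D$. Consequently, $p_S(\cdot,M)$ is constant for every $M\in\mathcal P_\sigma$.

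*Step 4: this minor does not depend on the diagonal.* For $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, expand the minor on the columns $S$ as
$$\det[A+\Lambda\ \ B]_S=\sum_{J\subseteq S\cap\{1,\dots,n\}}d_J(M)\prod_{i\in J}\lambda_i.$$
Up to sign, $d_J(M)$ is the minor of $M$ on the rows outside $J$ and the columns $S\setminus J$. Taking $\Lambda=-sI$ and using Step 3 gives
$$\sum_{|J|=k}d_J(M)=0\qquad(k\ge1,\ M\in\mathcal P_\sigma).$$
Multiplying the rows of $M$ by positive numbers $\mu_1,\dots,\mu_n$ preserves $\mathcal P_\sigma$ and multiplies $d_J$ by $\prod_{i\notin J}\mu_i$. These monomials are distinct, so $d_J(M)=0$ for every nonempty $J$. By (15),
$$\det[A^0+\Lambda^0\ \ B^0]_S=p_S(0,M^0)\ne0.$$
This contradicts the rank deficiency of $[A^0+\Lambda^0\ \ B^0]$. ∎

### D. Proof of Corollary 10

Suppose that every box is regulated. Each pair $(A,B)$ is then stabilizable, so $(\mathcal A,\mathcal B)$ is strongly structurally controllable by Theorem 2. For every plant and all $d_1,d_2$, the closed-loop equilibrium of (6) satisfies $Ax+Bu=-d_1$ and $Cx+Du=-d_2$. This proves the rank condition.

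Conversely, append the integrators $\dot q=e$. For the augmented system with state $(x,q)$, the two patterns in Theorem 2 are
$$\begin{bmatrix}\mathcal A&0&\mathcal B\\ \mathcal C&0&\mathcal D\end{bmatrix},\qquad \begin{bmatrix}\bar{\mathcal A}&0&\mathcal B\\ \mathcal C&\mathcal I&\mathcal D\end{bmatrix},$$
where $\mathcal I$ is diagonal with $*$ entries. The first has full row rank by assumption. The second has full row rank because $[\bar{\mathcal A}\ \ \mathcal B]$ does.

Theorem 6 gives one stabilizing controller for each box of the augmented system. Together with the integrators, it forms a servo controller. For constant disturbances, the closed-loop state converges to an equilibrium, at which $e=\dot q=0$. ∎

## VII. Conclusions

For continuous-time systems with constant parameters and a measured state, strong structural controllability is exactly the condition under which signs and bounds always suffice to design a stabilizing linear time-invariant controller. The two colorings that certify controllability also determine the structure of such a controller. Order $n-1$ is sufficient and, in the worst case, necessary. Arbitrary decay rates can be guaranteed on all boxes exactly when the pattern remains colorable after its diagonal is made arbitrary.

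We have not estimated the gains, which may be widely separated. The lower bound on the order uses $n$ inputs, and we have not determined the worst-case order for a fixed number $m\ge2$ of inputs. It would also be useful to characterize the multi-input patterns for which static feedback suffices.
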